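\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,algorithm}
\usepackage[noend]{algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\tO}{\tilde{O}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\range}{\operatorname{range}}
\newcommand{\bb}{\bm{\beta}}
\newcommand{\ba}{\bm{\alpha}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\s}{\mathbf{s}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\va}{\mathbf{a}}
\newcommand{\vc}{\mathbf{c}}
\newcommand{\vu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\C}{\mathbf{C}}
\newcommand{\G}{\mathbf{G}}
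\newcommand{\I}{\mathbf{I}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\mP}{\mathbf{P}}
\newcommand{\Q}{\mathbf{Q}}
\newcommand{\T}{\mathbf{T}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\Gam}{\bm{\Gamma}}
\newcommand{\Del}{\bm{\Delta}}
\newcommand{\bPhi}{\bm{\Phi}}
\newcommand{\bPsi}{\bm{\Psi}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}

\title{\textbf{Provable Meta-Learning of Algebraic Task Families}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When many regression tasks share a linear subspace, the subspace can be learned efficiently from one sample per task and then used to solve a new task from few samples. We study the same problem when the shared structure is nonlinear. The task parameters lie on an arbitrary unknown algebraic set of dimension $r$ and degree $K$ in $\R^d$, such as a union of $K$ subspaces or the image of a polynomial map. For any fixed $\gamma>0$, we give a spectral algorithm that uses polynomial time and polynomially many one-sample tasks, and then learns a new task from $n_2$ samples with error $\tO((r+\log K)/n_2^{1-\gamma})$. It needs no separation, smoothness or diversity condition. We also find the minimax learning curve. With $n_1$ training tasks it is the smaller of $d/n_2$ and $\inf_{\ell\ge1}\{K^{1/\ell}/n_2+n_1^{-1/(2\ell)}\}$, up to logarithms, a power of $1+r$, and a factor $dK^3$ in $n_1$. Transfer therefore improves through a sequence of plateaus, and linear representation learning reaches only the first. Finally, low dimension alone does not make meta-learning tractable: for constant-degree polynomial maps of $r$ variables, $\exp(\Omega(r^{1-\gamma}))$ small tasks can yield no transfer.
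\end{abstract}

\section{Introduction}\label{sec:intro}

Meta-learning matters most when tasks are plentiful and each is too small to be solved alone. Tripuraneni, Jin and Jordan \cite{TJJ} proved that transfer is possible, and computationally cheap, in the extreme form of this regime. Suppose the parameters of many diverse linear regressions lie in a common $r$-dimensional subspace of $\R^d$. Then one eigendecomposition estimates the subspace from $n_1$ tasks with a single sample each, and a new task is learned from $n_2$ samples with error $\tO(dr^2/n_1+r/n_2)$.

This argument needs the task family to be flat, but a family with few degrees of freedom can span all of $\R^d$. The tasks may fall into many groups, each with its own representation. They may also be generated from a short task embedding by a shared nonlinear map. We ask two questions about such families. Can an efficient learner exploit nonlinear structure when it cannot solve any of its training tasks? And how many tasks does it take before a new task costs only its intrinsic dimension?

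Our basic model has one observation from each of $n_1$ tasks:
\begin{equation}\label{eq:model}
y_i=\x_i^\top\bb_i+\epsilon_i,\qquad \x_i\sim\mathcal N(0,\I_d),\qquad \bb_i\sim\pi ,
\end{equation}
with covariates, noise and parameters all independent. The unknown distribution $\pi$ is supported in the unit ball, on an unknown algebraic set of dimension at most $r$ and degree at most $K$. A shared linear representation is the case $K=1$, and a mixture of $K$ regressions is the case $r=0$. Any union of $K$ affine subspaces of dimension $r$ is covered, as are the images of polynomial maps and ReLU networks, with suitable $K$. Our main result is the following.\footnote{Theorem~\ref{thm:formal} and Corollary~\ref{cor:examples} state the upper bounds formally. The lower bound is part of Theorem~\ref{thm:curve}.}

\begin{theorem}[Informal]\label{thm:informal}
Let $K\ge2$. Run Algorithm~\ref{alg:train} with $\ell$ layers on $n_1$ one-sample tasks, and then Algorithm~\ref{alg:test} on $n_2$ samples from a new task $\bb_\star\sim\pi$. The excess prediction error at a fresh covariate $\x_\star$ satisfies
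\begin{equation}\label{eq:main}
\E\langle\x_\star,\hat\bb-\bb_\star\rangle^2\le
\tO\left(\frac{(r+\ell)K^{1/\ell}}{n_2}+(1+r)^{3/2}\Big(\frac{dK^3}{n_1}\Big)^{\frac1{2\ell}}\right).
\end{equation}
In particular, for each fixed $\gamma\in(0,1]$, error $\tO((r+\log K)/n_2^{1-\gamma})$ is attained with $n_1=\tO(d)\,\mathrm{poly}(K,n_2)$ in time $\mathrm{poly}(d,K,n_2)$. Conversely, the worst-case error of every procedure is at least a constant times
\begin{equation}\label{eq:rho}
\rho(n_1,n_2):=\min\left\{\frac d{n_2},\ \inf_{\ell\in\{1,2,\dots\}}\Big(\frac{K^{1/\ell}}{n_2}+n_1^{-\frac1{2\ell}}\Big)\right\}.
\end{equation}
\end{theorem}

The linear span of such a family can have dimension $\min\{d,(r+1)K\}$. A linear representation pays that dimension on the new task, so it may be useless once $K\ge d$. Theorem~\ref{thm:informal} replaces $K$ by $K^{1/2},K^{1/3},\dots$ as the number of training tasks grows, and shows that each of these steps is forced by the statistics of the problem. Our contributions are as follows.
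\begin{itemize}
\item We show that a layered method of moments finds a low-dimensional subspace that nearly contains the tensor powers $\bb^{\otimes\ell}$, from a number of tasks nearly linear in $d$ (Section~\ref{sec:train}).
\item We prove that \emph{any} $H$-dimensional subspace containing $\bb_\star^{\otimes\ell}$ is as useful as an ordinary representation of dimension $\ell H^{1/\ell}$, up to one logarithm. The estimator is efficient and never searches for a point on the algebraic set (Section~\ref{sec:test}). This is the main technical result.
\item We prove lower bounds that match the exponents $1/\ell$ and $1/(2\ell)$ in \eqref{eq:main} for every $\ell$. We also show that parameter counting, a reasonable guide for linear representations, fails superpolynomially for nonlinear ones (Section~\ref{sec:lower}).
\end{itemize}

\subsection{Related Work}

The rates and algorithms of \cite{TJJ} and the concurrent \cite{Du} have been refined in many papers \cite{Thek,Duchi,Niu,Ding}. Cai, Chakraborty and Kpotufe \cite{CCK} recently obtained sharp subspace estimation rates in broad regimes, and they list nonlinear representations as an open direction. Small tasks with other losses are treated in \cite{Alia,EM}. All of these few-sample results concern one shared subspace. General bounds for empirical risk minimization \cite{Baxter,MPR,TJJ2} allow nonlinear structure. However, they assume an optimization oracle, and their guarantees on the best attainable risk need enough samples to fit each task's own parameters.

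For finite mixtures ($r=0$), Kong et al.\ \cite{Kong1,Kong2} meta-learn by clustering the training tasks. They assume separated components and use some tasks with $\tilde\Omega(\ell K^{1/\ell})$ samples each, at a cost of $K^{\Theta(\ell)}$ samples. Diakonikolas and Kane \cite{DK} estimate the density of a mixture of regressions in polynomial time at constant noise level; see also the recent \cite{MLR}. These works aim to learn the mixture. In our setting the support may be a continuum, and we obtain a fast rate on the new task without identifying any component.

Our meta-training step is an adaptation of known techniques. Nested subspaces of tensor powers were introduced for mixtures by Liu and Li \cite{LL} and developed in \cite{DK}, together with randomized substitutes for Hermite tensors. The resulting format is a tensor train \cite{Ose}. Liu and Li use the norm of a projected tensor power to \emph{test} whether a mean vector vanishes. The principle that a root of a lifted dimension controls a norm also appears in Barvinok \cite{Bar}. Our meta-test step turns such a subspace into an \emph{estimator} with a parametric rate.

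The closest precedent for the quantity $rK^{1/\ell}$ is the work of Ongie et al.\ \cite{Ongie} on completing matrices whose columns lie on a variety. They use Chardin's bound \cite{Char} and a count of degrees of freedom to predict that $O(rK^{1/\ell})$ entries per column suffice, and they prove noiseless identifiability under genericity assumptions. We prove that this count is achievable in noisy regression for every variety, and we determine its price in training tasks. Our lower bounds combine the moment-matching method for mixtures \cite{CL,WY} with classical small sample spaces of limited independence \cite{ABI}.

\section{Preliminaries}\label{sec:prelim}

A tensor of order $j$ is treated as a vector in $\R^{d^j}$. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices, $\|\cdot\|_F$ is the Frobenius norm, and $\lambda_i$ is the $i$th largest eigenvalue. The symbols $\lesssim,\gtrsim$ hide universal constants, $C$ is a universal constant, and $\tO$ also hides logarithms of the problem parameters. Running times count exact arithmetic operations, with eigendecomposition treated as a polynomial-time primitive. Throughout, $n_2\ge2$.

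Our upper bounds hold beyond model \eqref{eq:model}.

\begin{assumption}[Design and Normalization]\label{as:design}
Each task is a distribution of $(\x,y)$ with $\E[\x\x^\top]=\I_d$ and $\E[y^2\x\x^\top]\preceq32\I_d$. Its parameter $\bb=\E[y\x]$ satisfies $\|\bb\|\le1$.
\end{assumption}

Thus $\bb$ is the best linear predictor, and the excess prediction error of $\hat\bb$ is $\|\hat\bb-\bb\|^2$. By Cauchy--Schwarz, the assumption holds for linear models with $\|\bb\|\le1$, isotropic $1$-sub-Gaussian design and independent $1$-sub-Gaussian noise. It also holds for arbitrary labels in $[-1,1]$ and arbitrary isotropic features.

\begin{assumption}[Training Data]\label{as:data}
The $n_1\ge\ell$ training tasks are drawn independently from a population whose parameters have law $\pi$, and one of the following holds.
\begin{itemize}
\item[(G)] Each task provides one sample from \eqref{eq:model}, where $\E e^{\theta\epsilon_i}\le e^{\theta^2/2}$ for all $\theta$.
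\item[(I)] Each task provides $2\ell$ independent samples, with no condition beyond Assumption~\ref{as:design}.
\end{itemize}
\end{assumption}

Our algorithms have a depth $\ell\ge1$ and a width $H\ge1$. Define the lifted task matrices and their total spectral tail by
\[
\M_j=\E_{\bb\sim\pi}\big[\bb^{\otimes j}(\bb^{\otimes j})^\top\big],\qquad
\zeta=\sum_{j=1}^\ell\sum_{i>H}\lambda_i(\M_j).
\]
Let $\nu$ be the smallest nonzero eigenvalue of $\M_1,\dots,\M_\ell$. For $\ell=1$ this is the task diversity parameter of \cite{TJJ}. We need it only when the new task is not drawn from $\pi$. We write $p=d$ if $\ell=1$, and $p=dH$ otherwise.

Let $\cP(r,K)$ be the class of distributions on the unit ball of $\R^d$ that are supported on a complex algebraic set whose irreducible components have dimensions at most $r$ and degrees summing to at most $K$. Chardin \cite{Char} proved that, on an irreducible variety of dimension $r'$ and degree $K'$, the polynomial functions of degree at most $j$ span a space of dimension at most $K'\binom{r'+j}{j}$. The rank of $\M_j$ is the dimension of the space of degree-$j$ forms in $L^2(\pi)$. Summing over components gives
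\begin{equation}\label{eq:hilbert}
\pi\in\cP(r,K),\quad H=K\binom{r+\ell}{\ell}
\qquad\Longrightarrow\qquad
\zeta=0,\quad \ell H^{1/\ell}\le e(r+\ell)K^{1/\ell}.
\end{equation}
For unions of affine subspaces this is a count of monomials. We use no other algebraic geometry.

The next two sections describe the meta-train and meta-test phases. Complete proofs are in the appendices.

\section{Meta-Train: Learning a Lifted Representation}\label{sec:train}

By \eqref{eq:hilbert}, the tensors $\bb^{\otimes\ell}$ share a linear representation of dimension $H$. It lives in a space of dimension $d^\ell$, so we learn it one tensor factor at a time. The matrices $\bPhi_j$ and $\bPsi_j$ in Algorithm~\ref{alg:train} have orthonormal columns and are never formed. They are applied to product tensors through the recursion
\[
\bPsi_j^\top(\va_1\otimes\cdots\otimes\va_j)=\big[\B_{j-1}^\top\bPsi_{j-1}^\top(\va_1\otimes\cdots\otimes\va_{j-1})\big]\otimes\va_j .
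\]
Layer $j$ estimates $\Gam_j=\bPsi_j^\top\M_j\bPsi_j$ by averaging one symmetric matrix $\Y$ per task. Under (G), draw an independent $\g\sim\mathcal N(0,\I_d)$, put $\z=\x+\mathrm i\g$, and set
\begin{equation}\label{eq:Y}
\Y=\frac{y^{2j}}{(2j)!}\operatorname{Re}\big[(\bPsi_j^\top\z^{\otimes j})(\bPsi_j^\top\z^{\otimes j})^\top\big],
\end{equation}
with no complex conjugation. Under (I), put $\va_i=y_i\x_i$ for the samples of the task, and let $\Y$ be the symmetric part of $\bPsi_j^\top(\va_1\otimes\cdots\otimes\va_j)(\va_{j+1}\otimes\cdots\otimes\va_{2j})^\top\bPsi_j$.

\begin{algorithm}[ht]
\caption{Layered Method of Moments}\label{alg:train}
\begin{algorithmic}
\STATE \textbf{Input:} $\ell$, $H$, and $\ell$ disjoint groups of $N=\lfloor n_1/\ell\rfloor$ tasks. Set $h_0=1$ and $\bPhi_0=1$.
\FOR{$j=1,\dots,\ell$}
\STATE $p_j\gets dh_{j-1}$, \quad $h_j\gets\min\{H,p_j\}$, \quad $\bPsi_j\gets\bPhi_{j-1}\otimes\I_d$
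\STATE $\hat\Gam_j\gets\frac1N\sum_{i\in\text{group }j}\Y_i\,\mathbf 1\{\|\Y_i\|\le70^j\sqrt{p_jN}\}$
\STATE $\B_j\gets$ orthonormal eigenvectors for the $h_j$ largest eigenvalues of $\hat\Gam_j$
\STATE $\bPhi_j\gets\bPsi_j\B_j$
\ENDFOR
\STATE \textbf{return} $\B_1,\dots,\B_\ell$, which represent $\hat\cW=\range(\bPhi_\ell)$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:train}
Under Assumptions~\ref{as:design} and~\ref{as:data}, Algorithm~\ref{alg:train} runs in time $\mathrm{poly}(d,H,n_1)$ and returns a subspace $\hat\cW$ of dimension at most $H$ with the following properties.
\begin{itemize}
\item[(a)] If $\bb_\star\sim\pi$ is independent of the training data, then
\[
\E\dist^2(\bb_\star^{\otimes\ell},\hat\cW)\le\zeta+C^\ell H\log(2p)\sqrt{p/n_1}.
\]
\item[(b)] If $\zeta=0$, then for every $\bb_\star$ in the unit ball with $\bb_\star^{\otimes\ell}\in\range(\M_\ell)$,
\[
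\E\dist^2(\bb_\star^{\otimes\ell},\hat\cW)\le C^\ell\,\frac{p\log^2(2p)}{\nu^2n_1}.
\]
\end{itemize}
\end{theorem}

Two points help to place this result.
\begin{itemize}
\item For $\ell=1$, \eqref{eq:Y} equals $\frac12y^2(\x\x^\top-\g\g^\top)$, a recentered form of the statistic in \cite{TJJ}. With $H=r$ and $\nu$ of order $1/r$, part (b) gives their rate $\tO(dr^2/n_1)$.
\item Part (a) holds for every $\pi$ and needs no spectral gap. Components may intersect, nearly coincide, or have arbitrarily small weight.
\end{itemize}
The proof shows that $\Y$ is unbiased and that its entries, in any orthonormal basis, have second moment at most $C^j$. Truncation and matrix Bernstein then control $\|\hat\Gam_j-\Gam_j\|$. The errors of different layers are orthogonal, so they add instead of multiplying.

\section{Meta-Test: Transferring a Lifted Representation}\label{sec:test}

We are now given a subspace $\cW\subseteq\R^{d^\ell}$ that nearly contains $\bb_\star^{\otimes\ell}$. Two natural ways to use it are unsatisfactory. Least squares over $\{\bb:\bb^{\otimes\ell}\in\cW\}$ is a search for a rank-one tensor in a subspace. Projecting a noisy estimate of $\bb_\star^{\otimes\ell}$ onto $\cW$ is easy, but the terms with a single noise factor can leave an error proportional to $H$ rather than $H^{1/\ell}$.

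Algorithm~\ref{alg:test} instead uses $\cW$ to build a small ordinary representation $\cS\subseteq\R^d$ tailored to the new task. Its parameters are
\[
R=H^{1/\ell},\quad k=\min\{d,\lceil C_0R\rceil\},\quad J=\lceil4\log n_2\rceil,\quad b=\Big\lfloor\frac{n_2}{2J\ell}\Big\rfloor,\quad\sigma^2=\frac{32}b,
\]
where the constant $C_0=384\cdot58^4$ is not optimized. If $b=0$, the algorithm returns $0$. Given an orthogonal projector $\mP$ on $\R^{d^\ell}$ and vectors $\vv_1,\dots,\vv_{j-1}$, define the positive semidefinite $d\times d$ matrix $\A_j$ by
\begin{equation}\label{eq:A}
\w^\top\A_j\w=\tr\Big[\mP\big(\vv_1\vv_1^\top\otimes\cdots\otimes\vv_{j-1}\vv_{j-1}^\top\otimes\w\w^\top\otimes\I_d^{\otimes(\ell-j)}\big)\Big].
\end{equation}

\begin{algorithm}[ht]
\caption{Regression with a Task-Adapted Representation}\label{alg:test}
\begin{algorithmic}
\STATE \textbf{Input:} $\cW$ and $n_2$ samples from the new task. Set $\cS=\{0\}$.
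\FOR{each of $J$ rounds}
\STATE $\Q\gets$ orthogonal projector onto $\cS^\perp$, \quad $\mP\gets$ orthogonal projector onto $\Q^{\otimes\ell}\cW$
\FOR{$j=1,\dots,\ell$}
\STATE $\cF_j\gets$ span of the top $k$ eigenvectors of $\A_j$, \quad $\Q_j\gets$ orthogonal projector onto $\cF_j^\perp$
\STATE $\tilde\bb_j\gets$ average of $y\x$ over $b$ unused samples
\STATE $\vv_j\gets\Q_j\Q\tilde\bb_j+\sigma\g_j$, with a fresh $\g_j\sim\mathcal N(0,\I_d)$
\ENDFOR
\STATE $\cS\gets\cS+\cF_1+\dots+\cF_\ell$
\ENDFOR
\STATE \textbf{return} $\hat\bb$, the projection onto $\cS$ of the average of $y\x$ over all unused samples
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:test}
Let $\cW\subseteq\R^{d^\ell}$ be any subspace of dimension at most $H$. Consider any task that satisfies Assumption~\ref{as:design} with parameter $\bb_\star$, and put $\delta=\dist(\bb_\star^{\otimes\ell},\cW)$. Then
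\[
\E\|\hat\bb-\bb_\star\|^2\lesssim\frac{\ell H^{1/\ell}\log n_2}{n_2}+\delta^{2/\ell}.
\]
If $\cW$ is given as in Algorithm~\ref{alg:train}, the running time is $\mathrm{poly}(d,H,\ell,n_2)$.
\end{theorem}

The bound has three notable features.
\begin{itemize}
\item It does not depend on $d$ or on the geometry of $\cW$. In particular, it holds at singular points of the task family.
\item Both terms are needed. Let $\cW$ be the symmetric tensors over a subspace of dimension $s$, where $\ell\le s\le n_2$. Then $\ell H^{1/\ell}\lesssim s$, and the minimax error is of order $s/n_2$. If instead $\cW=\{0\}$, all that is known is $\|\bb_\star\|^2=\delta^{2/\ell}$.
\item The estimate need not lie on the task family. This freedom lets us avoid a nonconvex search.
\end{itemize}

The idea of the proof is as follows. Let $\vu=\Q\bb_\star$ be the part of the task not yet captured. Since $\vu^{\otimes\ell}$ nearly lies in $\Q^{\otimes\ell}\cW$, each round faces the same problem at a smaller scale. We track the trace of $\mP$ as its factors are contracted with $\vv_1,\vv_2,\dots$. The trace starts at no more than $R^\ell$. The mean of $\vv_j$ avoids the top eigenvectors of $\A_j$, so each contraction multiplies the trace by much less than $\|\vu\|^2/R$ in expectation. On the other hand, if no $\cF_j$ captures half of $\|\vu\|^2$, then every $\vv_j$ stays correlated with $\vu$, and the tensor $\vu^{\otimes\ell}$ keeps the trace large. Hence a round halves the squared residual with constant probability until the stated error is reached.

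\section{Lower Bounds for Learning-to-Learn}\label{sec:lower}

Bound \eqref{eq:main} asks for about $\varepsilon^{-2\ell}$ tasks to reach error $\varepsilon$ with effective dimension $K^{1/\ell}$. We now show that this cost is information-theoretic. In this section covariates and noise are standard Gaussian. Each training task provides $m$ samples, and the learner knows which samples belong together. Define
\[
\cR_m(n_1,n_2)=\inf_{\hat\bb}\ \sup_{\pi\in\cP(r,K)}\E\|\hat\bb-\bb_\star\|^2,
\]
where $\bb_\star\sim\pi$ and $\hat\bb$ is any function, possibly randomized, of all training and test data.

\begin{theorem}\label{thm:lower}
Let $K\ge2$ and $r\le d$. For every integer $\ell\ge0$, with the convention $K^{1/0}=\infty$,
\begin{equation}\label{eq:lower}
\cR_m(n_1,n_2)\gtrsim\min\left\{\frac{\min\{d,K^{1/\ell}\}}{n_2},\ \frac{n_1^{-1/(2\ell+2)}}{1+m/(2\ell+2)}\right\}.
\end{equation}
In addition, $\cR_m\gtrsim\min\{1,r/n_2\}$ always, and $\cR_m\gtrsim\min\{1,d/n_2\}$ if $n_1\le K/2$.
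\end{theorem}

The lower bound at level $\ell$ expires where the upper bound at level $\ell+1$ takes over. Together they describe the whole learning curve.

\begin{theorem}\label{thm:curve}
Let $K\ge2$ and $r\le d$, and let $\rho$ be as in \eqref{eq:rho}. For all $n_1\ge1$ and $n_2\ge2$,
\[
\rho(n_1,n_2)\ \lesssim\ \cR_1(n_1,n_2)\ \le\ \tO\big((1+r)^{3/2}\big)\cdot\rho\Big(\frac{n_1}{dK^3},n_2\Big).
\]
\end{theorem}

These bounds have the following consequences.
\begin{itemize}
\item The curve has plateaus. Let $r$ be bounded, $d\ge K^{1/\ell}$, and $\varepsilon=K^{1/\ell}/n_2\le1$. Up to logarithms, the minimax error equals $\varepsilon$ on the whole range $dK^3\varepsilon^{-2\ell}\le n_1\le\varepsilon^{-2\ell-2}$.
\item The exponent of the polynomial in Theorem~\ref{thm:informal} must grow like $1/\gamma$, as it does in Corollary~\ref{cor:examples}. Let $\gamma\le1/2$, $d\ge n_2$, and $n_2$ be large in terms of $\gamma$. Then \eqref{eq:lower} with $\ell=\lfloor\log K/(2\gamma\log n_2)\rfloor$ shows that error $n_2^{\gamma-1}$ requires $n_1\ge n_2^{(2\ell+2)/3}\ge K^{1/(3\gamma)}$ one-sample tasks.
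\end{itemize}

One might hope to avoid the dependence on the degree when the family has a short description. Suppose $\bb=G(\ba)$, where $\ba\in\R^r$ and $G$ is a polynomial map of degree $D$. For $D=1$ this is the model of \cite{TJJ}. For any constant $D$ and constant target error, Corollary~\ref{cor:examples} reduces the cost of a new task to $\tO(r)$ samples using $\tO(d)e^{O(r)}$ training tasks. The exponent is nearly optimal.

\begin{theorem}\label{thm:poly}
Let $\gamma\in(0,1)$ and $D\ge1$. Suppose that $d\le\frac12r^{\gamma D/2}$ and $q=\lfloor r^{1-\gamma}/D\rfloor\ge1$. For all $m\le q$, $n_1\le e^q$ and $n_2$, there are polynomial maps $G_\s:\R^r\to\R^d$ of degree $D$, indexed by $\s\in\{\pm1\}^d$ and sending $\{\pm1\}^r$ into the unit ball, with the following property. If tasks are generated as $G_\s(\ba)$ with $\ba$ uniform on $\{\pm1\}^r$, then every procedure has error $\gtrsim\min\{1,d/n_2\}$ for some $\s$.
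\end{theorem}

Here $d$ can be any fixed power of $r$, and the unknown representation has only $d$ bits. Nevertheless, $e^q$ tasks improve on learning from scratch by at most a constant factor.

Both constructions place the tasks on a subset of a small cube whose coordinates have limited independence, and then flip the coordinates by unknown signs. The low-order moments of $\pi$ do not depend on the signs, and the higher moments are too small to detect. To the learner, the new task is then a uniform point of the whole cube.

\section{Conclusions}

One sample per task suffices to meta-learn any algebraic family of regression tasks, at a cost polynomial in its degree. The benefit to a new task arrives in stages: the $\ell$th stage reduces the effective dimension to about $K^{1/\ell}$ and costs about $\varepsilon^{-2\ell}$ tasks. Three questions remain open. Our bounds do not determine the exact joint dependence on $r$ and $K$, or the exact polynomial factor in $n_1$. The upper bound does not improve when tasks have many more than $2\ell$ samples. Finally, we do not know the optimal dependence on the distance of $\pi$ from an algebraic set; Theorem~\ref{thm:formal} charges $\zeta^{1/\ell}$.

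\appendix
\begin{center}{\Large\bf Appendices}\end{center}

\section{Proofs for Section~\ref{sec:intro}}

\begin{theorem}\label{thm:formal}
Let Assumptions~\ref{as:design} and~\ref{as:data} hold, and run Algorithm~\ref{alg:test} on the output of Algorithm~\ref{alg:train}. The total time is $\mathrm{poly}(d,H,n_1,n_2)$. If the new task is drawn from the training population, then
\[
\E\|\hat\bb-\bb_\star\|^2\lesssim\frac{\ell H^{1/\ell}\log n_2}{n_2}+\Big(\frac{pH^2\log^2(2p)}{n_1}\Big)^{\frac1{2\ell}}+\zeta^{1/\ell}.
\]
If $\zeta=0$, then for every fixed new task with $\bb_\star^{\otimes\ell}\in\range(\M_\ell)$,
\[
\E\|\hat\bb-\bb_\star\|^2\lesssim\frac{\ell H^{1/\ell}\log n_2}{n_2}+\Big(\frac{p\log^2(2p)}{\nu^2n_1}\Big)^{\frac1\ell}.
\]
\end{theorem}

\begin{proof}
Apply Theorem~\ref{thm:test} conditionally on $\hat\cW$ and the new task. By Jensen's inequality, $\E\delta^{2/\ell}\le(\E\delta^2)^{1/\ell}$. Now insert Theorem~\ref{thm:train} and use the subadditivity of $x\mapsto x^{1/\ell}$.
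\end{proof}

\begin{corollary}\label{cor:examples}
Let the new task be drawn from the training population, and let $K\ge2$.
\begin{itemize}
\item[(i)] If $\pi\in\cP(r,K)$, then \eqref{eq:main} holds with $H=K\binom{r+\ell}\ell$.
\item[(ii)] If $\pi\in\cP(r,K)$ and $\gamma\in(0,1]$ is fixed, then $n_1=\tO(dK^{3+5/\gamma}n_2^5)$ tasks and time $\mathrm{poly}(d,K,n_2)$ suffice for error $O((r+\log K)\log n_2/n_2^{1-\gamma})$. The implied constants depend on $\gamma$.
\item[(iii)] If $\pi$ is supported on the image of a degree-$D$ polynomial map on $\R^r$, with $r,D\ge1$, and $\varepsilon\le1/2$, then $n_1=\tO(d)(D/\varepsilon)^{O(r)}$ tasks suffice for error $O(Dr\log n_2/n_2+\varepsilon)$.
\end{itemize}
\end{corollary}

\begin{proof}
Part (i) follows from Theorem~\ref{thm:formal} and \eqref{eq:hilbert}, since $p\le dH$ and $H\le K(1+r)^\ell$.

For (ii) we may assume $r+1\le n_2$, since otherwise the zero estimator suffices. Take $\ell=\lceil\log K/(\gamma\log n_2)\rceil$. Then $K^{1/\ell}\le n_2^\gamma$, $n_2^\ell\le n_2K^{1/\gamma}$ and $H\le Kn_2^\ell$. The second term in Theorem~\ref{thm:formal} is at most $1/n_2$ once $n_1\ge dH^3n_2^{2\ell}\log^2(2dH)$, and $H^3n_2^{2\ell}\le K^{3+5/\gamma}n_2^5$.

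For (iii), a form of degree $j\le\ell$ in $\bb$ is a polynomial of degree at most $D\ell$ in $r$ variables. Thus $\zeta=0$ for $\ell=r$ and $H=\binom{r+Dr}r\le(e(D+1))^r$. Take $n_1\ge dH^3\varepsilon^{-2r}\log^2(2dH)$.
\end{proof}

\section{Proofs for Section~\ref{sec:train}}

Inner products of complex vectors below are bilinear.

\begin{lemma}\label{lem:moments}
Conditionally on the first $j-1$ layers, the matrix $\Y$ of layer $j$ satisfies $\E\Y=\Gam_j$. Moreover, $\E(\vu^\top\Y\vv)^2\le70^{2j}$ for all unit vectors $\vu,\vv$.
\end{lemma}

\begin{proof}
Put $q=2j$. Let $\mathbf Z=y^q\z^{\otimes q}/q!$ under (G), and $\mathbf Z=\va_1\otimes\cdots\otimes\va_q$ under (I). In both cases
\[
\vu^\top\Y\vv=\operatorname{Re}\langle\T,\mathbf Z\rangle,\qquad
\T=\tfrac12(\bPsi_j\vu\otimes\bPsi_j\vv+\bPsi_j\vv\otimes\bPsi_j\vu),\qquad\|\T\|\le1.
\]
It suffices to show, conditionally on the task, that $\E\mathbf Z=\bb^{\otimes q}$ and $\E|\langle\T,\mathbf Z\rangle|^2\le70^q$. Under (I), both follow from independence and $\E[\va_i\va_i^\top]\preceq32\I_d$.

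Under (G), we have $\E[\z\z^\top]=0$ and $\E[\z\bar\z^\top]=2\I_d$. Wick's formula gives
\begin{equation}\label{eq:wick}
\E\big[\z^{\otimes q}(\bar\z^{\otimes q})^\top\big]=2^qq!\,\bm\Pi_{\rm sym},
\end{equation}
where $\bm\Pi_{\rm sym}$ is the projector onto symmetric tensors. Write $y=\frac12\langle\bb,\z\rangle+\frac12\langle\bb,\bar\z\rangle+\epsilon$ and expand $y^q$. The law of $\z$ is invariant under multiplication by $e^{\mathrm i\theta}$, so only the term $2^{-q}\langle\bb,\bar\z\rangle^q$ contributes to $\E[y^q\z^{\otimes q}]$. By \eqref{eq:wick}, this expectation is $q!\,\bb^{\otimes q}$.

Let $f=\langle\T,\z^{\otimes q}\rangle$. By \eqref{eq:wick}, $\E|f|^2\le2^qq!$. Gaussian hypercontractivity, applied to the real and imaginary parts of this degree-$q$ polynomial, gives $(\E|f|^4)^{1/2}\le3^q\E|f|^2\le6^qq!$. Since $y$ is sub-Gaussian with variance proxy $2$, we have $\E y^{4q}\le2\cdot16^q(2q)!\le2\cdot64^q(q!)^2$. By Cauchy--Schwarz, $\E|y^qf/q!|^2\le\sqrt2\cdot48^q\le70^q$.
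\end{proof}

\begin{lemma}\label{lem:conc}
For each $j\le\ell$, the error $\tau_j=\|\hat\Gam_j-\Gam_j\|$ satisfies $\E\tau_j^2\le C^\ell p\log^2(2p)/n_1$.
\end{lemma}

\begin{proof}
Condition on the earlier layers and put $L=70^j\sqrt{p_jN}$. Summing the bound of Lemma~\ref{lem:moments} over an orthonormal basis gives $\|\E\Y^2\|\le70^{2j}p_j=L^2/N$ and $\E\|\Y\|_F^2\le70^{2j}p_j^2$. Hence $\Pr(\|\Y\|>L)\le p_j/N$. Applying Cauchy--Schwarz to $\vu^\top\Y\vu\,\mathbf1\{\|\Y\|>L\}$ for unit $\vu$ shows that
\[
\|\E\hat\Gam_j-\Gam_j\|\le70^j\sqrt{p_j/N}=L/N.
\]
The $N$ centered truncated summands are independent and have norm at most $2L$. The sum of their expected squares has norm at most $L^2$. The matrix Bernstein inequality \cite{Tropp} therefore gives, for $s>0$,
\[
\Pr\big(\|\hat\Gam_j-\E\hat\Gam_j\|\ge sL/N\big)\le2p_j\exp\Big(-\frac{s^2/2}{1+2s/3}\Big).
\]
Integrating, $\E\tau_j^2\lesssim(L/N)^2\log^2(2p_j)$. Finally, $p_j\le p$ and $N\ge n_1/(2\ell)$.
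\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:train}]
All stored matrices have at most $dH$ rows and columns, which gives the running time. Write $\bm\Pi_j=\bPhi_j\bPhi_j^\top$ and $\mathbf D_j=\I-\B_j\B_j^\top$. Then
\begin{equation}\label{eq:split}
\I-\bm\Pi_j=(\I-\bm\Pi_{j-1})\otimes\I_d+\bPsi_j\mathbf D_j\bPsi_j^\top .
\end{equation}

\emph{Part (a).} Let $e_j=\tr[(\I-\bm\Pi_j)\M_j]$, with $e_0=0$. This is the mean squared distance of $\bb_\star^{\otimes j}$ from $\range(\bPhi_j)$, given the training data. Since $\|\bb_\star\|\le1$, \eqref{eq:split} gives $e_j\le e_{j-1}+\tr(\mathbf D_j\Gam_j)$. The matrix $\B_j$ maximizes $\tr(\B^\top\hat\Gam_j\B)$ over matrices with $h_j$ orthonormal columns. Comparing it with the top eigenvectors of $\Gam_j$ gives
\[
\tr(\mathbf D_j\Gam_j)\le\sum_{i>H}\lambda_i(\Gam_j)+2H\tau_j .
\]
By interlacing, $\lambda_i(\Gam_j)\le\lambda_i(\M_j)$. Thus $e_\ell\le\zeta+2H\sum_j\tau_j$, and Lemma~\ref{lem:conc} proves (a).

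\emph{Part (b).} We show that $\dist^2(\bb_\star^{\otimes\ell},\hat\cW)\le16\sum_j\tau_j^2/\nu^2$, after which Lemma~\ref{lem:conc} applies. The distance is at most $1$, so we may assume that $16\sum_j\tau_j^2\le\nu^2$. Put
\[
\omega_j=\|\M_j^{1/2}(\I-\bm\Pi_j)\M_j^{1/2}\|=\|(\I-\bm\Pi_j)\M_j(\I-\bm\Pi_j)\|,\qquad\omega_0=0.
\]
We claim, by induction, that $\omega_j\le8\sum_{i\le j}\tau_i^2/\nu$. This quantity is at most $\nu/2$.

We have $\M_j\preceq\M_{j-1}\otimes\I_d$ and $\I-\bPsi_j\bPsi_j^\top=(\I-\bm\Pi_{j-1})\otimes\I_d$. Therefore
\[
\|\M_j^{1/2}(\I-\bPsi_j\bPsi_j^\top)\M_j^{1/2}\|\le\omega_{j-1}\le\nu/2 .
\]
The matrix $\Gam_j$ has the same nonzero eigenvalues as $\M_j^{1/2}\bPsi_j\bPsi_j^\top\M_j^{1/2}$. The latter vanishes on $\ker\M_j$ and is at least $\nu/2$ on $\range(\M_j)$. So $\Gam_j$ has rank at most $h_j$, and $\Gam_j\preceq(2/\nu)\Gam_j^2$. By Weyl's inequality, the discarded eigenvalues of $\hat\Gam_j$ have absolute value at most $\tau_j$. It follows that $\|\mathbf D_j\Gam_j\|\le2\tau_j$ and $\|\mathbf D_j\Gam_j\mathbf D_j\|\le8\tau_j^2/\nu$. By \eqref{eq:split}, $\omega_j\le\omega_{j-1}+8\tau_j^2/\nu$, which proves the claim.

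Finally, $\bb_\star^{\otimes\ell}=\M_\ell^{1/2}\w$ for some $\w$ with $\|\w\|^2\le1/\nu$. Its squared distance from $\hat\cW$ is thus at most $\omega_\ell/\nu$.
\end{proof}

\section{Proofs for Section~\ref{sec:test}}

Assume $b\ge1$ and put $a_\star=C_0(R\sigma^2+\delta^{2/\ell})$.

\begin{lemma}[One round]\label{lem:round}
Condition on everything before a round of Algorithm~\ref{alg:test}. Let $a$ and $a^+$ be the values of $\dist^2(\bb_\star,\cS)$ before and after the round. If $a\ge a_\star$, then $\Pr(a^+\le a/2)\ge1/2$.
\end{lemma}

\begin{proof}
Let $\vu=\Q\bb_\star$, so that $\|\vu\|^2=a$, and let $\w_j=\Q_j\vu$. Write $\E_j$ for expectation conditional on all randomness used before $\tilde\bb_j$ and $\g_j$ are drawn. This conditioning fixes $\A_j$, $\Q_j$ and $\w_j$. By Assumption~\ref{as:design}, $\tilde\bb_j$ has mean $\bb_\star$ and covariance at most $\sigma^2\I_d$. Hence
\begin{equation}\label{eq:v}
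\E_j[\vv_j\vv_j^\top]\preceq\w_j\w_j^\top+2\sigma^2\I_d .
\end{equation}
Since $\bb_\star-\w_j=(\I-\Q)\bb_\star+(\I-\Q_j)\vu\in\cS+\cF_j$, we have $a^+\le\min_j\|\w_j\|^2$. It therefore suffices to show that the event
\[
\mathcal B=\{\|\w_j\|^2>a/2\text{ for all }j\le\ell\}
\]
has probability at most $1/2$. Let $U_j=\langle\vu,\vv_j\rangle/a$. We bound the product of the $U_j$ from both sides.

\emph{Step 1: the product is small.} Define
\[
Z_j=\tr\big[\mP(\vv_1\vv_1^\top\otimes\cdots\otimes\vv_j\vv_j^\top\otimes\I_d^{\otimes(\ell-j)})\big].
\]
Then $Z_0=\tr\mP\le R^\ell$. By \eqref{eq:A}, $\tr\A_j=Z_{j-1}$ and $Z_j=\vv_j^\top\A_j\vv_j$. The vector $\w_j$ is orthogonal to the top $k$ eigenvectors of $\A_j$, so $\w_j^\top\A_j\w_j\le aZ_{j-1}/(C_0R)$. This also holds when $k=d$, because then $\w_j=0$. Using \eqref{eq:v} and $a\ge a_\star$,
\[
\E_jZ_j\le\Big(\frac a{C_0R}+2\sigma^2\Big)Z_{j-1}\le\frac{3a}{C_0R}Z_{j-1}.
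\]
Writing $\mathbf V=\vv_1\otimes\cdots\otimes\vv_\ell$, we obtain
\begin{equation}\label{eq:PV}
\E\|\mP\mathbf V\|^2=\E Z_\ell\le(3a/C_0)^\ell .
\end{equation}

Let $\Del=(\I-\mP)\vu^{\otimes\ell}$. The contraction $\Q^{\otimes\ell}$ sends $\bb_\star^{\otimes\ell}$ to $\vu^{\otimes\ell}$ and $\cW$ onto $\range(\mP)$, so $\|\Del\|\le\delta$. Define $Z_j'$ like $Z_j$, with $\Del\Del^\top$ in place of $\mP$ and the same vectors $\vv_j$. By \eqref{eq:v}, $\E_j[\vv_j\vv_j^\top]\preceq3a\I_d$, so $\E_jZ_j'\le3aZ_{j-1}'$. Therefore
\begin{equation}\label{eq:DV}
\E\langle\Del,\mathbf V\rangle^2\le\delta^2(3a)^\ell\le(3a^2/C_0)^\ell .
\end{equation}
Now $a^\ell\prod_jU_j=\langle\vu^{\otimes\ell},\mP\mathbf V\rangle+\langle\Del,\mathbf V\rangle$ and $\|\vu^{\otimes\ell}\|^2=a^\ell$. Combining \eqref{eq:PV} and \eqref{eq:DV} gives
\begin{equation}\label{eq:small}
\E\prod_{j=1}^\ell U_j^2\le4(3/C_0)^\ell .
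\end{equation}

\emph{Step 2: the product is not small on $\mathcal B$.} Put $\eta=\sigma/\sqrt a\le1$. Under the conditioning of $\E_j$,
\[
U_j=\frac{\|\w_j\|^2}a+\xi_j+\eta G_j,\qquad\xi_j=\frac{\langle\Q\w_j,\tilde\bb_j-\bb_\star\rangle}a,
\]
where $\E_j\xi_j^2\le\eta^2$ and $G_j$ is a standard normal variable independent of $\xi_j$.

Suppose $\|\w_j\|^2>a/2$. We bound the density of $U_j$ on $[-\frac14,\frac14]$. If $|\xi_j|\le\frac18$, the $\mathcal N(0,\eta^2)$ density is evaluated at distance at least $\frac18$ from zero, where it is at most $8/\sqrt{2\pi e}<2$ for every $\eta$. The event $|\xi_j|>\frac18$ has probability at most $64\eta^2$, so it contributes at most $64\eta^2/(\eta\sqrt{2\pi})<26$. The density is thus at most $28$ on the interval, and
\[
\E_j|U_j|^{-1/2}\le2+28\int_{-1/4}^{1/4}|x|^{-1/2}\,dx=58 .
\]
Conditioning successively, starting from $j=\ell$, yields
\begin{equation}\label{eq:large}
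\E\Big[\mathbf1_{\mathcal B}\prod_{j=1}^\ell|U_j|^{-1/2}\Big]\le58^\ell .
\end{equation}

\emph{Step 3: comparison.} Almost surely, $\mathbf1_{\mathcal B}=\big(\mathbf1_{\mathcal B}\prod_j|U_j|^{-2/5}\big)\prod_j|U_j|^{2/5}$. H\"older's inequality with exponents $5/4$ and $5$, together with \eqref{eq:small} and \eqref{eq:large}, gives
\[
\Pr(\mathcal B)^5\le58^{4\ell}\cdot4(3/C_0)^\ell=4\cdot128^{-\ell}\le\frac1{32}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:test}]
If $b=0$, then $\ell\log n_2/n_2\gtrsim1$, and the zero estimator satisfies the bound. Otherwise, let $a_t$ be the value of $\dist^2(\bb_\star,\cS)$ after $t$ rounds. This sequence is nonincreasing and $a_0\le1$. By Lemma~\ref{lem:round},
\[
\E[a_{t+1}\mathbf1\{a_{t+1}>a_\star\}]\le\tfrac34\,\E[a_t\mathbf1\{a_t>a_\star\}].
\]
Thus $\E a_J\le a_\star+(3/4)^J\le a_\star+1/n_2$. The final subspace has dimension at most $J\ell k$. It is independent of the unused samples, of which there are at least $n_2/2$. Hence
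\[
\E\|\hat\bb-\bb_\star\|^2\le\E a_J+\frac{64J\ell k}{n_2}.
\]
The error bound follows from $k\lesssim R$, $\sigma^2\lesssim J\ell/n_2$ and $J\lesssim\log n_2$.

It remains to compute $\A_j$ without forming $\mP$. For $d\times d$ matrices $\C_1,\dots,\C_\ell$, let
\[
\G(\C_1,\dots,\C_\ell)=\bPhi_\ell^\top(\C_1\otimes\cdots\otimes\C_\ell)\bPhi_\ell .
\]
This is the last term of the recursion $\G_0=1$, $\G_j=\B_j^\top(\G_{j-1}\otimes\C_j)\B_j$, which involves only matrices of size at most $dH$. Put $\G_\Q=\G(\Q,\dots,\Q)$. Then $\mP=\Q^{\otimes\ell}\bPhi_\ell\G_\Q^\dagger\bPhi_\ell^\top\Q^{\otimes\ell}$, where $\dagger$ denotes the pseudoinverse, and so
\[
\tr[\mP(\C_1\otimes\cdots\otimes\C_\ell)]=\tr\big[\G_\Q^\dagger\,\G(\Q\C_1\Q,\dots,\Q\C_\ell\Q)\big].
\]
By \eqref{eq:A} and polarization, every entry of $\A_j$ is such a trace.
\end{proof}

\section{Proofs for Section~\ref{sec:lower}}

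Call a random $\vc\in\{\pm1\}^k$ \emph{$w$-wise independent} if every set of at most $w$ of its coordinates is uniformly distributed. We write $\odot$ for the coordinatewise product and identify $\R^k$ with the first $k$ coordinates of $\R^d$.

We use the following form of Assouad's argument. Suppose $\bb_\star$ is uniform on $\{\pm\lambda\}^k$ and independent of the training data, and $\lambda^2\le1/(4n_2)$. Flipping one coordinate changes the law of the test sample by KL divergence $2n_2\lambda^2$, and hence by total variation at most $1/2$. Therefore every estimator satisfies
\begin{equation}\label{eq:assouad}
\Pr(|\hat\beta_i-\beta_{\star,i}|\ge\lambda)\ge1/4\qquad\text{for all }i\le k.
\end{equation}

\begin{lemma}\label{lem:cube}
Let $k\le d$ and $q\ge1$, and let $\vc\in\{\pm1\}^k$ be $(q-1)$-wise independent. Put
\[
\varepsilon=\min\Big\{\frac k{4n_2},\ \frac{10^{-4}\,n_1^{-1/q}}{1+m/q}\Big\},\qquad\lambda=\sqrt{\varepsilon/k}.
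\]
For $\s\in\{\pm1\}^k$, let $\pi_\s$ be the law of $\lambda\,\s\odot\vc$. Every procedure has error at least $\varepsilon/8$ under some $\pi_\s$.
\end{lemma}

\begin{proof}
Let $\pi_0$ be uniform on $\{\pm\lambda\}^k$. Its moments of order less than $q$ agree with those of every $\pi_\s$. Let $P_\s$ and $P_0$ be the corresponding laws of the data from one training task. Let $\X\in\R^{m\times k}$ consist of the first $k$ columns of its design. Write $f_\s,f_0$ for the densities of the labels given the design, and $\varphi$ for the $\mathcal N(0,\I_m)$ density. By Jensen's inequality,
\[
\frac{f_0(\mathbf y)}{\varphi(\mathbf y)}=\E_{\pi_0}e^{\langle\mathbf y,\X\bb\rangle-\|\X\bb\|^2/2}\ge e^{-\lambda^2\|\X\|_F^2/2}.
\]
With $\mu=\pi_\s-\pi_0$, we also have
\begin{align*}
\int\frac{(f_\s-f_0)^2}\varphi
&=\iint e^{\langle\X\bb,\X\bb'\rangle}\,d\mu(\bb)\,d\mu(\bb')
=\sum_{j\ge q}\frac1{j!}\Big\|\int(\X\bb)^{\otimes j}d\mu\Big\|^2\\
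&\le\sum_{j\ge q}\frac2{j!}\int\|\X\bb\|^{2j}\,d(\pi_\s+\pi_0).
\end{align*}
Weighting the law of $\X$ by $e^{\lambda^2\|\X\|_F^2/2}$ changes the variance of its entries to $(1-\lambda^2)^{-1}\le2$. The total weight is $(1-\lambda^2)^{-mk/2}\le e^{m\varepsilon}$. Every $\bb$ in the supports has $\|\bb\|^2=\varepsilon$, and the $j$th moment of a $\chi^2_m$ variable is at most $(m+2j)^j$.

Put $\theta=\varepsilon(1+m/q)\le10^{-4}n_1^{-1/q}$. Using $j!\ge(j/e)^j$ and $m\varepsilon\le q$,
\[
\chi^2(P_\s,P_0)\le4e^{m\varepsilon}\sum_{j\ge q}\frac{(2\varepsilon)^j(m+2j)^j}{j!}
\le4e^q\sum_{j\ge q}(4e\theta)^j\le8(4e^2\theta)^q\le\frac1{32n_1}.
\]
Since KL divergence is at most $\chi^2$ divergence, Pinsker's inequality gives $\mathrm{TV}(P_\s^{\otimes n_1},P_0^{\otimes n_1})\le1/8$.

Now draw $\s$ uniformly. Replacing the training data by an independent sample from $P_0^{\otimes n_1}$ changes the probability of any event by at most $1/8$. After this replacement, $\bb_\star$ is uniform on the cube and independent of the training data, so \eqref{eq:assouad} applies. In the original experiment, each coordinate therefore has error at least $\lambda$ with probability at least $1/8$. The error averaged over $\s$ is at least $k\lambda^2/8=\varepsilon/8$.
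\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
For $\ell\ge1$, the BCH construction of \cite{ABI} gives a $(2\ell+1)$-wise independent vector in $\{\pm1\}^{2^j-1}$ that takes at most $2\cdot2^{j\ell}$ values. Dropping coordinates gives, for each $k\ge1$, such a vector in $\{\pm1\}^k$ with at most $2(2k)^\ell$ values. We choose $\vc$ as follows.
\begin{itemize}
\item If $\ell\ge1$ and $K^{1/\ell}\ge4$, use this vector with $k=\min\{d,\lfloor K^{1/\ell}/4\rfloor\}$.
\item If $\ell\ge1$ and $K^{1/\ell}<4$, use $k=1$ and a uniform sign.
\item If $\ell=0$, use $k=d$ and $\vc=\pm(1,\dots,1)$ with a uniform sign.
\end{itemize}
In each case $\vc$ is $(2\ell+1)$-wise independent and $k\gtrsim\min\{d,K^{1/\ell}\}$. Each $\pi_\s$ has at most $K$ atoms, so it belongs to $\cP(0,K)\subseteq\cP(r,K)$. Lemma~\ref{lem:cube} with $q=2\ell+2$ proves \eqref{eq:lower}.

For the second claim, with $r\ge1$, take $\pi$ uniform on $\{\pm\lambda\}^r$ with $\lambda^2=\min\{1/r,1/(4n_2)\}$ and apply \eqref{eq:assouad}.

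For the third claim, draw $K$ points independently and uniformly from $\{\pm\lambda\}^d$ with $\lambda^2=\min\{1/d,1/(4n_2)\}$. Let $\pi$ select one of them by a uniform index. If $n_1\le K/2$, then with probability at least $1/2$ the index of the new task does not occur in training. Conditionally on this event, \eqref{eq:assouad} applies with $k=d$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:curve}]
Let $u_\ell=\min\{d,K^{1/\ell}\}/n_2$ for $\ell\ge0$. Let $v_0=0$ and $v_\ell=n_1^{-1/(2\ell)}$ for $\ell\ge1$. Then $\rho(n_1,n_2)=\inf_{\ell\ge0}(u_\ell+v_\ell)$, and \eqref{eq:lower} gives $\cR_1\gtrsim\min\{u_\ell,v_{\ell+1}\}$ for every $\ell\ge0$.

Take the smallest $\ell$ with $u_\ell\le v_{\ell+1}$. It exists because $u_\ell\to1/n_2$ and $v_\ell\to1$. The bound at level $\ell$ gives $\cR_1\gtrsim u_\ell$. If $\ell\ge1$, then $u_{\ell-1}>v_\ell$, so the bound at level $\ell-1$ gives $\cR_1\gtrsim v_\ell$. Hence $\cR_1\gtrsim u_\ell+v_\ell\ge\rho(n_1,n_2)$.

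For the upper bound, the average of $y\x$ over the test sample has error at most $32d/n_2$, and the zero estimator has error at most $1$. These two estimators settle the case $n_1<dK^3$. If $n_1\ge dK^3$, restricting the infimum in $\rho(n_1/(dK^3),n_2)$ to $\ell\le\lceil\log K\rceil$ increases it by a factor of at most $e$. Applying \eqref{eq:main} with the best such $\ell$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:poly}]
We use the standard first-moment construction of sparse parities with limited independence. For $i\le d$ and $j\le D$, choose indices $\iota(i,j)\in\{1,\dots,r\}$ independently and uniformly, and put $c_i(\ba)=\prod_{j=1}^D\alpha_{\iota(i,j)}$.

Consider a set $I$ of $w$ coordinates, where $1\le w\le q$. The expectation $\E_{\ba}\prod_{i\in I}c_i(\ba)$ vanishes unless the $Dw$ indices involved can be split into equal pairs. There are at most $(Dw)^{Dw/2}$ pairings, so this event has probability at most $(Dw/r)^{Dw/2}\le r^{-\gamma Dw/2}$. The probability that it occurs for some such $I$ is at most
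\[
\sum_{w=1}^q\big(d\,r^{-\gamma D/2}\big)^w\le\sum_{w=1}^q2^{-w}<1.
\]
Fix indices for which it occurs for no $I$. Then $\vc(\ba)$ is $q$-wise independent. Apply Lemma~\ref{lem:cube} with $k=d$ and $G_\s(\ba)=\lambda\,\s\odot\vc(\ba)$. Since $m\le q$ and $n_1\le e^q$, the value of $\varepsilon$ in that lemma is at least $\min\{d/(4n_2),10^{-4}/(2e)\}$.
\end{proof}

\end{document}
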